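# Best-of-Upsets: How Reward Tails Determine the Minimax Regret of Inference-Time Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference-time alignment samples responses from a language model and selects one with an imperfect reward model. Recent work proposes that selection should be optimistic when the proxy scores have a light tail and pessimistic when they have a heavy one, but leaves the correct dependence on the tail open. We determine it for reward models whose accuracy is measured on pairwise Bradley–Terry comparisons. For every collection of prompts and every choice of their score distributions, we give a formula for the minimax regret that is tight up to universal constants. It covers comparators in any Tsallis ball between KL and $\chi^2$. The tail enters through the *upset rate*, the predicted probability that a top response loses to a random one. For tail index $\kappa\ne1$, preference error $\delta$ and $\chi^2$ coverage, the minimax regret is of order $\delta^{1/(2+\min\{\kappa,1\})}$. A new rule, Best-of-Upsets (BoU), attains the formula from sampled scores alone, with one parameter shared by all prompts and no tail model. Every rule that uses only ranks loses a polynomial factor.

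## 1 Introduction

Best-of-$N$ (BoN) draws $N$ responses from a reference model and returns the one that a reward model scores highest (Stiennon et al., 2020). Large $N$ eventually exploits the errors of the reward model (Gao et al., 2023). Regularized rules such as Inference-Time Pessimism (ITP; Huang et al., 2025) limit this damage but may pass over good responses. The basic question is how hard to optimize on a given prompt.

Hsu, Lei and Chen (2026) argue that the answer can be read from the upper tail of the proxy rewards. Their Best-of-Tails (BoT) rule estimates a tail index $\kappa$ for each prompt and becomes more conservative as $\kappa$ grows. Their argument compares upper bounds on regret. They describe their map from $\kappa$ to a selection rule as a heuristic, and they note that multi-modal rewards can mislead it. There is also a conceptual gap. Their analysis assumes a mean-squared bound on the reward error, and under that assumption the guarantee for ITP is the same for every tail. It does not explain why a heavy tail should make a reward model less trustworthy.

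In this paper, we show that the explanation lies in how reward models are trained and validated. A response far above the others is predicted to win almost every comparison. A small comparison loss therefore says little about how such responses compare with one another. We measure this effect exactly, up to constants.

In §3 we determine the minimax regret for arbitrary score distributions (Theorem 1). The lower bound holds for the reward model at hand: the adversary cannot choose the proxy. For tails with an index, the rate deteriorates until $\kappa=1$ and then stops changing (Proposition 2). In §4 we give BoU, which attains the minimax regret by solving one scalar equation per prompt (Theorem 3). In §5 we show that every near-optimal rule must select at a depth dictated by the tail, and that ranks alone do not suffice (Proposition 4). Limitations are discussed in §6, and all proofs are in the Appendix.

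## 2 Regret Analysis for Preference-Trained Reward Models

Prompts $x$ are drawn from a distribution on a countable set, and $\pi_{\sf ref}(\cdot|x)$ is the reference policy. We write $\sigma(t)=1/(1+e^{-t})$, $[t]_+=\max\{t,0\}$ and $\operatorname{clip}(t)=\min\{1,[t]_+\}$. For $\alpha\in[1,2]$, let $\log_\alpha z=(z^{\alpha-1}-1)/(\alpha-1)$, read as $\log z$ at $\alpha=1$.

**Preference error.** Preferences follow the model of Bradley and Terry (1952): $y$ beats $y'$ with probability $\sigma(s^*(x,y)-s^*(x,y'))$. The true score $s^*$ is unknown, and the reward model outputs a proxy score $\hat s$. Neither is assumed bounded. Let
$$h(a,b)=\big(\sqrt{\sigma(a)}-\sqrt{\sigma(b)}\big)^2+\big(\sqrt{\sigma(-a)}-\sqrt{\sigma(-b)}\big)^2$$
be the squared Hellinger distance between two comparison outcomes. The *preference error* on $x$ is
$$\delta(x)=\mathbb E_{y,y'\sim\pi_{\sf ref}(\cdot|x)}\,h\big(s^*(x,y)-s^*(x,y'),\ \hat s(x,y)-\hat s(x,y')\big).$$
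It is at most the excess log-loss of the reward model. It is also what maximum likelihood controls: fitting $n$ comparisons over a finite class $\mathcal F\ni s^*$ gives $\mathbb E_x\delta(x)=O_P(\log|\mathcal F|/n)$ (see Zhang, 2006).

**Inference-time regret.** The true reward is $r^*(x,y)=u_x(s^*(x,y))$, where $u_x:\mathbb R\to[0,1]$ is unknown, nondecreasing and 1-Lipschitz. This includes $\sigma(s^*)$ and the win rate against any opponent policy. It also includes $s^*/R_{\max}$ when $s^*\in[0,R_{\max}]$ and $R_{\max}\ge1$. With $J(\pi;x)=\mathbb E_{y\sim\pi(\cdot|x)}r^*(x,y)$, the regret against a comparator $\pi^*$ is
$$\mathsf{regret}(\hat\pi;x)=J(\pi^*;x)-J(\hat\pi;x).$$

**Coverage.** The comparator has a density $w=d\pi^*/d\pi_{\sf ref}$ and Tsallis divergence $D_\alpha(\pi^*\|\pi_{\sf ref})=\mathbb E_{\pi^*}\log_\alpha w$. This is KL at $\alpha=1$ and $\chi^2$ at $\alpha=2$. Fix $\alpha\in[1,2]$ and $D\ge1$. For given $\pi_{\sf ref}$ and $\hat s$, define
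$$\mathfrak M(\delta)=\inf_{\hat\pi}\ \sup_{s^*,u,\pi^*}\ \mathbb E_x\,\mathsf{regret}(\hat\pi;x).\tag{1}$$
The supremum is subject to $\mathbb E_x\delta(x)\le\delta$ and to $D_\alpha(\pi^*\|\pi_{\sf ref})\le D$ on every prompt. We call it the *worst-case regret* of $\hat\pi$. The policy $\hat\pi$ may depend on everything except $(s^*,u,\pi^*)$. We write $\mathfrak M_N(\delta)$ when it must return one of $N$ independent reference samples.

**Earlier work on reward error.** Huang et al. (2025) assume mean-squared error $\epsilon^2$ and coverage $C=1+\chi^2$. They show that ITP attains regret $O(\sqrt C\epsilon)$ and that this is optimal for a worst-case proxy. Sriraman and Block (2026) count misordered pairs instead, and show that tuned BoN and a regularized variant are near-optimal for win rate. Their lower bound also chooses the proxy. Neither rate depends on the score distribution.

**Earlier work on tails.** Kwa et al. (2024) and El-Mhamdi and Hoang (2024) relate Goodhart's law to the tail of the unobserved error. Khalaf et al. (2025), Gui et al. (2026) and Yano et al. (2026) study hacking through the joint behavior of proxy and true rewards. Aouad et al. (2026) derive scaling laws in the number of comparisons and the divergence budget. The idea of adapting to the observed proxy tail prompt by prompt comes from Hsu et al. (2026).

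**Earlier work on lopsided comparisons.** It is well known that lopsided comparisons carry little information. The usual consequence is a factor exponential in the score range (Zhu et al., 2023; Zhan et al., 2023), which Chen et al. (2025) avoid by collecting new comparisons online. Here the reward model is fixed, and we ask what this effect costs for each score distribution.

## 3 Reward Tails and Minimax Regret

### 3.1 A Formula for Every Score Distribution

For a prompt $x$ and a threshold $\nu\in\mathbb R$, define
$$\Lambda_x(\nu)=\mathbb E_{\pi_{\sf ref}}\operatorname{clip}(\hat s-\nu),\qquad U_x(\nu)=\mathbb E_{\pi_{\sf ref}}\sigma(\hat s-\nu).$$
The first is a smoothed version of the mass above $\nu$. The second is the **upset rate**: the probability, according to the reward model, that a random response beats one of score $\nu$. Both can be computed without labels.

Consider the policy
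$$\pi_\nu(y|x)=\pi_{\sf ref}(y|x)\,\frac{\operatorname{clip}(\hat s(x,y)-\nu)}{\lambda},\qquad\lambda=\Lambda_x(\nu).\tag{2}$$
This is the linear re-weighting of ITP at temperature $\lambda$, with its density capped at $1/\lambda$ as in a quantilizer (Taylor, 2016). A smaller $\lambda$ is more optimistic.

The product $\Lambda_xU_x$ is continuous, falls from $1$ to $0$, and is strictly decreasing where positive. Each $\tau\in(0,1)$ therefore determines a unique threshold and temperature:
$$\Lambda_x(\nu_x)\,U_x(\nu_x)=\tau,\qquad\lambda_x(\tau)=\Lambda_x(\nu_x).\tag{3}$$
The function $\lambda_x$ is continuous and nondecreasing. Since $\Lambda_x/2\le U_x\le1$, it satisfies $\tau\le\lambda_x(\tau)\le\sqrt{2\tau}$. The tail decides where in this range it lies. Put
$$\varphi(\lambda)=\min\Big\{1,\frac{D}{1+\log_\alpha(1/\lambda)}\Big\},\qquad F(\tau)=\mathbb E_x\,\varphi(\lambda_x(\tau)).$$
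For $\chi^2$ coverage, $\varphi(\lambda)=\min\{1,D\lambda\}$. The function $\tau F(\tau)$ is continuous and strictly increasing from $0$ to $1$.

**Theorem 1.** *Let $\delta\in(0,1)$, and let $\tau^*$ solve $\tau^*F(\tau^*)=\delta$. For every prompt distribution, every nonatomic reference policy and every proxy score $\hat s$,*
$$\tfrac15\,F(\tau^*)\ \le\ \mathfrak M(\delta)\ \le\ 94\,F(\tau^*).$$
*The upper bound is attained by (2)–(3) with $\tau=\tau^*$, and it also holds when $\pi_{\sf ref}$ has atoms. The lower bound holds even if $u_x=\sigma$ is known.*

The score distributions may be multi-modal, discrete or unbounded, and they may differ between prompts. The adversary may divide the error among prompts in any way.

The formula has a simple reading for one prompt and $\alpha=2$. Any policy gives probability at most about $m/\lambda$ to some set of mass $m$ within the top $\lambda$ of the scores. A comparator can give that set probability about $\sqrt{Dm}$. The difference peaks at order $D\lambda$, when $m$ is of order $D\lambda^2$. Making the set truly excellent changes only the comparisons it was predicted to lose, at a cost of about $mU(\nu)$. Regret $D\lambda$ is thus unavoidable when $D\lambda^2U(\nu)\lesssim\delta$.

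The upper bound says that no other error pattern is more harmful. Its proof has two cases. If many responses have scores near $\nu$, they calibrate the proxy around the threshold. If few do, comparisons across the threshold are lopsided, and a wrong ordering across it is expensive.

### 3.2 Light vs. Heavy Tails: A Transition at $\kappa=1$

Hsu et al. (2026) model a normalized proxy reward by $\Pr(1-\hat r\le t)\approx t^{1/\kappa}$. We use the normalization $\hat r=\sigma(\hat s)$. Accordingly, the scores have *tail index* $\kappa>0$ if
$$\Pr(\hat s>\nu)\asymp e^{-\nu/\kappa}\quad\text{as }\nu\to\infty.$$
For a single prompt, write $\lambda^*=\lambda_x(\tau^*)$ and $\bar\kappa=\min\{\kappa,1\}$.

**Proposition 2.** *Consider one prompt with a nonatomic reference policy and tail index $\kappa\ne1$. Let $\alpha\in(1,2]$. For all small $\delta$ and all $N\ge1$,*
$$\lambda^*\asymp\delta^{\frac1{\alpha+\bar\kappa}},\qquad\mathfrak M(\delta)\asymp\delta^{\frac{\alpha-1}{\alpha+\bar\kappa}},\qquad\mathfrak M_N(\delta)\asymp\delta^{\frac{\alpha-1}{\alpha+\bar\kappa}}+N^{-(\alpha-1)}.$$
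*For $\kappa=1$, replace $\delta$ on the right by $\delta/\log(1/\delta)$. The constants depend only on $\alpha$, $D$ and the score distribution. The same regret rates hold if $\delta$ bounds the excess log-loss.*

For $\chi^2$ coverage this gives the following picture. The first row uses the fact that $U(\nu)\ge\sigma(-R)$ whenever $\Lambda(\nu)>0$ and the scores lie in an interval of length $R$.

| Scores | Upset rate at mass $\lambda$ | Temperature $\lambda_x(\tau)$ | $\mathfrak M(\delta)$ |
|---|---|---|---|
| bounded | $1$ | $\tau$ | $\delta^{1/2}$ |
| $0<\kappa<1$ | $\lambda^\kappa$ | $\tau^{1/(1+\kappa)}$ | $\delta^{1/(2+\kappa)}$ |
| $\kappa=1$ | $\lambda\log(1/\lambda)$ | $(\tau/\log(1/\tau))^{1/2}$ | $(\delta/\log(1/\delta))^{1/3}$ |
| $\kappa>1$ | $\lambda$ | $\tau^{1/2}$ | $\delta^{1/3}$ |

At equal loss, a heavier tail calls for a higher temperature and leaves a larger regret. This confirms the direction proposed by Hsu et al. The exponent stops changing at $\kappa=1$ because the source of upsets changes there. Below it, a top response loses mostly to typical responses. Above it, a top response loses mostly to other top responses.

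## 4 BoU: A Minimax-Optimal Tail-Adaptive Rule

BoU solves (3) on the sampled scores.

> **Algorithm 1: Best-of-Upsets (BoU)**
>
> **Input:** prompt $x$, sample count $N$, parameter $\tau\in(0,1)$.
>
> 1. Draw $y_1,\dots,y_N\sim\pi_{\sf ref}(\cdot|x)$ and compute the raw scores $\hat s_i=\hat s(x,y_i)$.
> 2. Find the unique $\hat\nu$ such that $\big(\frac1N\sum_i\operatorname{clip}(\hat s_i-\hat\nu)\big)\big(\frac1N\sum_i\sigma(\hat s_i-\hat\nu)\big)=\tau$.
> 3. Return $y_i$ with probability proportional to $\operatorname{clip}(\hat s_i-\hat\nu)$.

### 4.1 Finite-Sample Guarantee

For a comparator with density $w$ on prompt $x$, write $\mathsf{cov}(t)=\mathbb E_{\pi^*}\min\{1,tw\}$.

**Theorem 3.** *For every prompt, reference policy, pair of scores $(s^*,\hat s)$, utility $u_x$ and comparator, and for all $N\ge1$ and $\tau\in(0,1)$,*
$$\mathsf{regret}(\hat\pi_{\sf BoU};x)\le32\,\mathsf{cov}(\lambda_x(\tau))+11\,\mathsf{cov}(1/N)+\frac{88\,\delta(x)}{\tau}.\tag{4}$$
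*With $\tau=\tau^*$, the worst-case regret of BoU is at most $184F(\tau^*)+33\varphi(1/N)$.*

Once $\varphi(1/N)\le F(\tau^*)$, BoU is within a universal constant of the lower bound in Theorem 1. That bound applies even to policies that know every score distribution and have unlimited samples. The right side of (4) never increases with $N$.

### 4.2 Practical Implementation

Step 2 can be solved by bisection at $O(N)$ operations per step. The scores must be the logits used in the Bradley–Terry loss. Adding a constant to them has no effect, but their scale carries information.

The error term in (4) is linear in $\delta(x)$, with the same coefficient on every prompt. This is why one shared $\tau$ suffices when only the average error is known. BoU estimates no tail index and uses the same weight shape for every $\alpha$. All adaptation happens through the threshold and the temperature.

## 5 What Every Near-Optimal Rule Must Do

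Consider one prompt with a continuous score distribution, and take $\alpha=2$ and $D=1$. Let $q(t)$ satisfy $\Pr(\hat s>q(t))=t$. The band $S_t=\{q(2t)<\hat s\le q(t)\}$ has reference mass $t$.

A rule is *rank-based* if it uses only the order of its candidates' scores. It may depend on $\delta$ but not on the score distribution. Examples are BoN, Best-of-Poisson (Khalaf et al., 2025), top-$k$ sampling and their mixtures.

**Proposition 4.**

*(a) Suppose the tail index is $\kappa>0$. For every $K\ge1$ there are $c_1,c_2>0$ such that, for all small $\delta$, every policy with worst-case regret at most $K\mathfrak M(\delta)$ gives probability at least $c_2$ to $S_{c_1\lambda^*}$.*

*(b) There is $c>0$ such that, for all small $\delta$, every rank-based rule has worst-case regret at least $c\,\delta^{-1/18}\,\mathfrak M(\delta)$ on one of two score distributions: uniform on $[0,\delta]$, or exponential with mean $2$.*

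BoN gives $S_t$ probability at most $\min\{Nt,(1-t)^N\}$. By (a), it can be within a constant factor of optimal only if $N\asymp1/\lambda^*$. For $\kappa\neq1$ this means $N\asymp\delta^{-1/(2+\bar\kappa)}$. Thus BoN must search further under a lighter tail and stop earlier under a heavier one.

## 6 Final Remark

**Limitations.** We assume Bradley–Terry preferences, with error measured on pairs from the reference policy. The benchmark is worst-case over the additive offset of $s^*$, which comparisons cannot identify. Equivalently, it is worst-case over the strength of the opponent, and smaller regret may be possible against a known one. The lower bounds use a nonatomic reference policy, an idealization of a large response space. The optimal $\tau$ depends on $\delta$, the coverage level and the prompt population. The constants are not optimized, and we report no experiments.

**Future directions.** The upset rate suggests spending comparisons on pairs of top responses for heavy-tailed prompts, and a version of Theorem 1 for such designs would quantify the benefit. We also do not determine the exact dependence on small $N$ for arbitrary score distributions, or the cost of choosing $\tau$ without knowing $D$.

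## Appendix A: Omitted Proofs

We begin with four lemmas. Unless we average over prompts explicitly, we fix $x$ and drop it from the notation, except in $\delta(x)$. We write $\mu=\pi_{\sf ref}(\cdot|x)$ and $V=u(s^*)$. Expectations of functions of a response are under $\mu$ unless marked otherwise. Let $T(t)=\max\{-1,\min\{1,t\}\}$, and note that $h(a,b)=h(-a,-b)$.

**Lemma A.1.** *For all real $a,b,g$:*

1. $h(a+g,b+g)\ge\sigma'(g)\,(T(a)-T(b))^2/14$.
2. *If $a\ge0$ and $b\le-1$, then $h(a,b)\ge1/20$.*
3. *$h(a,b)\le(a-b)^2/16$. If $a\ge b$, then also $h(a,b)\le2\sigma(-b)$.*

*Proof.* Let $\vartheta(t)=\arcsin\sqrt{\sigma(t)}$, so that $\vartheta'=\sqrt{\sigma'}/2\le1/4$. With $\Delta=|\vartheta(a)-\vartheta(b)|\le\pi/2$, we have $h(a,b)=4\sin^2(\Delta/2)$. Hence $h$ increases with $\Delta$, and $8\Delta^2/\pi^2\le h\le\Delta^2$.

Since $|(\log\sigma')'|\le1$, we have $\sigma'(g+t)\ge\sigma'(g)/e$ for $|t|\le1$. The interval between $a$ and $b$ meets $[-1,1]$ in a set of length $|T(a)-T(b)|$. Therefore
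$$|\vartheta(a+g)-\vartheta(b+g)|\ge\tfrac12\sqrt{\sigma'(g)/e}\;|T(a)-T(b)|.$$
Part 1 follows from $2/(\pi^2e)>1/14$.

For part 2, $h(a,b)\ge h(0,-1)>0.057$. For part 3, use $\Delta\le|a-b|/4$. When $a\ge b$, also $h(a,b)\le h(+\infty,b)=2-2\sqrt{\sigma(b)}\le2\sigma(-b)$. ∎

**Lemma A.2.** *If $D_\alpha(\pi^*\|\mu)\le D$, then $\mathsf{cov}(\lambda)\le3\varphi(\lambda)$ for $\lambda\in(0,1]$.*

*Proof.* Let $\ell(z)=1+\log_\alpha z$. On $[1,\infty)$, $\ell$ is increasing. Also $\ell(z)/z$ is nonincreasing there, because $z\ell'(z)-\ell(z)=(\alpha-2)\log_\alpha z\le0$. Hence
$$\min\{1,\lambda w\}\le\frac{\ell(\max\{w,1\})}{\ell(1/\lambda)}.$$
Since $\log_\alpha w\ge\log w$, we have $w[-\log_\alpha w]_+\le1/e$. Thus $\mathbb E_{\pi^*}\ell(\max\{w,1\})\le1+D+1/e\le3D$. Combine this with $\mathsf{cov}(\lambda)\le1$. ∎

The next lemma is the main step. It holds for every probability measure, so it also applies to empirical distributions.

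**Lemma A.3.** *Let $f=\operatorname{clip}(\hat s-\nu)$ and suppose $\lambda=\mathbb Ef>0$. There is $z\in[0,1]$ such that*
$$\mathbb E[f\,(V-z)]\ \ge\ \frac18\,\mathbb E[V-z]_+^2-\frac{88\,\delta(x)}{U(\nu)}.$$

*Proof.* Let $d=\mathbb E\sigma'(\hat s-\nu)>0$. Since $\sigma(t)-2\sigma'(t)=\sigma(t)\tanh(t/2)\le\operatorname{clip}(t)$,
$$U(\nu)\le\lambda+2d.\tag{A.1}$$

**Case 1: $d\ge\lambda/20$.** For $b\in\mathbb R$, put
$$G(b)=\mathbb E\big(T(s^*-b)-T(\hat s-\nu)\big)^2.$$
Given a response $y'$, set $g(y')=\nu-\hat s(y')$ and $b(y')=s^*(y')+g(y')$. Then
$$s^*(y)-s^*(y')=\big(s^*(y)-b(y')\big)+g(y'),\qquad\hat s(y)-\hat s(y')=\big(\hat s(y)-\nu\big)+g(y').$$
Lemma A.1(1) gives $14\,\delta(x)\ge\mathbb E_{y'}[\sigma'(g(y'))\,G(b(y'))]$. The weights $\sigma'(g(y'))$ have mean $d$, so some $b$ satisfies $G(b)\le14\,\delta(x)/d$.

Fix this $b$ and set
$$z=u(b),\quad v=V-z,\quad P=T(s^*-b),\quad Q=T(\hat s-\nu),\quad\xi=|P-Q|.$$
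Then $f=[Q]_+$. Because $u$ is nondecreasing, 1-Lipschitz and $[0,1]$-valued, $v$ lies between $0$ and $P$.

- If $v>0$, then $f\ge Q\ge v-\xi$. So $fv\ge v^2-v\xi\ge\frac18v^2-\frac27\xi^2$.
- If $v<0$, then $P\le v<0$. So $fv\ge-[Q]_+|P|\ge-\frac14\xi^2$, since $\xi=Q+|P|$ when $Q>0$.

Taking expectations gives $\mathbb E[fv]\ge\frac18\mathbb E[v]_+^2-4\delta(x)/d$. By (A.1), $U(\nu)\le22d$, which proves the claim.

**Case 2: $d<\lambda/20$.** Since $\sigma'(2)>1/10$, we have $\mu(|\hat s-\nu|\le2)\le10d<\lambda/2$. Let $H=\{\hat s>\nu+2\}$. From $\mu(H)\le\lambda\le\mu(\hat s>\nu)$ we obtain
$$\mu(H)\ge\lambda/2,\qquad\mu(\hat s\ge\nu-1)\le3\lambda/2.\tag{A.2}$$

Call a pair of sets $(A,B)$ *reversed* if $V(y)>V(y')$ and $\hat s(y)\le\hat s(y')-1$ for all $y\in A$ and $y'\in B$. The first condition implies $s^*(y)>s^*(y')$. Counting both orders of each pair, Lemma A.1(2) gives
$$\mu(A)\,\mu(B)\le10\,\delta(x).\tag{A.3}$$
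Let $z=\min\{c\ge0:\mu(V>c)\le2\lambda\}$, which lies in $[0,1]$.

First consider values below $z$. If $z>0$, then $\mu(V\ge z)\ge2\lambda$. By (A.2), the set $A=\{V\ge z,\ \hat s<\nu-1\}$ has mass at least $\lambda/2$. It forms a reversed pair with $B=\{V<z,\ \hat s>\nu\}$, so $\mu(B)\le20\delta(x)/\lambda$. Hence
$$\mathbb E\big[f\,[z-V]_+\big]\le20\,\delta(x)/\lambda.\tag{A.4}$$
This holds trivially if $z=0$.

Next fix $c\in[z,1]$ and let $L=\{V>c\}$, so that $\mu(L)\le2\lambda$. We claim that
$$\mathbb E[f\mathbf 1_L]\ge\mu(L)/8-5\,\delta(x)/\lambda.\tag{A.5}$$
If $\mu(L\cap H)\ge\lambda/4$, this follows from $f=1$ on $H$. Otherwise $B=H\setminus L$ has mass at least $\lambda/4$. With $A=L\cap\{\hat s<\nu+1\}$, the pair $(A,B)$ is reversed, so $\mu(A)\le40\delta(x)/\lambda$. Since $f=1$ on $L\setminus A$,
$$\mathbb E[f\mathbf 1_L]\ge\mu(L\setminus A)\ge\big(\mu(L)-\mu(A)\big)/8,$$
which proves (A.5).

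Integrate (A.5) over $c\in[z,1]$ and subtract (A.4):
$$\mathbb E[f(V-z)]\ge\tfrac18\,\mathbb E[V-z]_+-25\,\delta(x)/\lambda.$$
Finally, $[V-z]_+\ge[V-z]_+^2$, and (A.1) gives $U(\nu)\le1.1\lambda$. ∎

**Lemma A.4.** *Let $B$ have mass $m\in(0,1)$, with $\hat s\ge\nu$ on $B$, and let $p\in[m,1]$. There is a comparator with $\pi^*(B)=p$ and $D_\alpha(\pi^*\|\mu)\le p\log_\alpha(p/m)$. For every policy $\hat\pi$ and every $\varepsilon>0$, there is a true score such that, with $u=\sigma$,*
$$\delta(x)\le4mU(\nu),\qquad\mathsf{regret}(\hat\pi;x)\ge p-\hat\pi(B)-\varepsilon.$$
*Its excess log-loss is at most $2m\int_\nu^\infty U$.*

*Proof.* Take $w=p/m$ on $B$ and $w=(1-p)/(1-m)\le1$ elsewhere. The complement of $B$ contributes a nonpositive amount to $D_\alpha$.

Set $s^*=\hat s+M\mathbf 1_B-M/2$ with $M>0$. As $M\to\infty$, $\sigma(s^*)\to\mathbf 1_B$ pointwise, so the regret tends to $p-\hat\pi(B)$.

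Only pairs with exactly one response in $B$ contribute to the error. For $y\in B$ and $y'\notin B$, Lemma A.1(3) bounds the contribution by $2\sigma(\hat s(y')-\nu)$. Counting both orders gives $\delta(x)\le4mU(\nu)$.

The KL divergence for the same pair increases with $M$. It is therefore at most
$$-\log\sigma\big(\hat s(y)-\hat s(y')\big)\le\log\big(1+e^{\hat s(y')-\nu}\big)=\int_\nu^\infty\sigma(\hat s(y')-t)\,dt.$$
Integrating over both orders gives the last claim. ∎

### A.1 Proof of Theorem 1

**Upper bound.** Fix a prompt, and take $\nu$ and $\lambda$ from (3) with $\tau=\tau^*$. Let $z$ come from Lemma A.3 and put $v=[V-z]_+\in[0,1]$. Dividing that lemma by $\lambda$ gives
$$J(\pi_\nu)\ge z+\frac{\mathbb Ev^2}{8\lambda}-\frac{88\,\delta(x)}{\tau^*}.$$
Also $J(\pi^*)\le z+\mathbb E[wv]$, and $wv-v^2/(8\lambda)\le\min\{w,2\lambda w^2\}$. By Lemma A.2,
$$\mathsf{regret}(\pi_\nu;x)\le2\,\mathsf{cov}(\lambda)+\frac{88\,\delta(x)}{\tau^*}\le6\varphi(\lambda)+\frac{88\,\delta(x)}{\tau^*}.$$
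Average over $x$ and use $\delta/\tau^*=F(\tau^*)$.

**Lower bound.** Fix any policy $\hat\pi$. On each prompt, take the same $\nu$ and $\lambda$, and let $k=\lceil4/\varphi(\lambda)\rceil\le5/\varphi(\lambda)$. The set $\{\hat s>\nu\}$ has mass at least $\lambda$. Since $\mu$ is nonatomic, it contains $k$ disjoint sets of mass $m=\lambda/k$. One of them, $B$, has $\hat\pi(B)\le1/k$.

Apply Lemma A.4 with $p=2/k\le\varphi(\lambda)/2$. We have
$$\log_\alpha(p/m)=\log_\alpha(2/\lambda)=2^{\alpha-1}\log_\alpha(1/\lambda)+\log_\alpha2\le2\big(1+\log_\alpha(1/\lambda)\big).$$
The comparator therefore has divergence at most $D$. The error satisfies $\delta(x)\le4\tau^*/k\le\tau^*\varphi(\lambda)$, so its average is at most $\tau^*F(\tau^*)=\delta$. The regret is at least $1/k-\varepsilon\ge\varphi(\lambda)/5-\varepsilon$. Average over $x$ and let $\varepsilon\to0$. ∎

### A.2 Proof of Proposition 2

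The upper bound on $\mathfrak M_N$ uses Theorem 3, whose proof in §A.3 is independent of this one.

**Part 1: The upset rate.** Since $\Pr(\hat s\ge\nu+1)\le\Lambda(\nu)\le\Pr(\hat s>\nu)$, we have $\Lambda(\nu)\asymp e^{-\nu/\kappa}$ as $\nu\to\infty$. By Fubini's theorem and $\sigma'(t)\asymp e^{-|t|}$,
$$U(\nu)=\int\sigma'(t-\nu)\Pr(\hat s>t)\,dt\asymp e^{-\nu}+e^{-\nu}\int_0^\nu e^{(1-1/\kappa)t}dt+e^{-\nu/\kappa}.$$
Thus
$$U(\nu)\asymp\Lambda(\nu)^{\bar\kappa}\quad(\kappa\ne1),\qquad U(\nu)\asymp\Lambda(\nu)\log\frac1{\Lambda(\nu)}\quad(\kappa=1).\tag{A.6}$$

**Part 2: Dependence on $\delta$.** We have $\varphi(\lambda)\asymp\lambda^{\alpha-1}$. The equation for $\tau^*$ reads $\lambda^*U(\nu^*)\varphi(\lambda^*)=\delta$, where $\nu^*$ is the corresponding threshold. Substituting (A.6) gives the order of $\lambda^*$. Theorem 1 then gives $\mathfrak M(\delta)\asymp(\lambda^*)^{\alpha-1}$.

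**Part 3: Dependence on $N$.** Theorem 3 gives the upper bound, and $\mathfrak M_N\ge\mathfrak M$. It remains to show that $\mathfrak M_N\gtrsim N^{1-\alpha}$.

For a small constant $c$, choose $\nu$ with $\Lambda(\nu)=(c/N)^\alpha$. Take $s^*=\hat s$ and $u(t)=\operatorname{clip}(t-\nu)$. A rule that returns one of $N$ samples earns at most $N\Lambda(\nu)=c^\alpha N^{1-\alpha}$.

The set $B=\{\hat s\ge\nu+1\}$ has reward $1$ and mass $m\asymp\Lambda(\nu)$. Let $p=((\alpha-1)m^{\alpha-1})^{1/\alpha}$, which lies in $[m,1]$ for small $c$. The comparator of Lemma A.4 has divergence at most $1$. It earns at least $p\ge c_0c^{\alpha-1}N^{1-\alpha}$, with $c_0>0$ independent of $c$ and $N$. Taking $c\le c_0/2$ proves the bound.

**Part 4: Log-loss.** The upper bounds carry over because squared Hellinger distance is at most KL divergence. By (A.6), $\int_\nu^\infty U\lesssim U(\nu)$ for large $\nu$. Hence the construction in §A.1, run with a small constant multiple of $\delta$, has excess log-loss at most $\delta$. The construction in Part 3 has zero error. ∎

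### A.3 Proof of Theorem 3

Take $\nu$ and $\lambda$ from (3). Let $\hat\Lambda$ and $\hat U$ be the empirical versions of $\Lambda$ and $U$, and put $\hat\lambda=\hat\Lambda(\hat\nu)$. Write $V_i=V(y_i)$, $w_i=w(y_i)$ and $W=\sum_iw_i$. We represent the comparator on the sample by the weights
$$p_i=\frac{w_i}{\max\{W,N/2\}}.$$
These weights are used only in the analysis. They play the role that approximate rejection sampling (Block and Polyanskiy, 2023) plays in Huang et al. (2025).

**Part 1: Comparison on the sample.** Let $\hat J$ be the expected reward of BoU given the sample. Let $\delta_N$ be the preference error under the empirical distribution. Diagonal pairs contribute zero, so $\mathbb E\delta_N\le\delta(x)$.

Apply Lemma A.3 to the empirical distribution. Since $\hat\lambda\hat U(\hat\nu)=\tau$, there is $z\in[0,1]$ such that, with $v_i=[V_i-z]_+$,
$$\hat J\ge z+\frac1N\sum_i\frac{v_i^2}{8\hat\lambda}-\frac{88\,\delta_N}\tau.$$
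Since $\sum_ip_i\le1$, $p_i\le2w_i/N$ and $z\ge0$, we also have $\sum_ip_iV_i\le z+\frac1N\sum_i2w_iv_i$. Subtracting and maximizing over each $v_i\in[0,1]$ gives
$$\sum_ip_iV_i-\hat J\le\frac2N\sum_iw_i\min\{1,4\hat\lambda w_i\}+\frac{88\,\delta_N}\tau.\tag{A.7}$$

**Part 2: The empirical temperature.** We show that
$$\mathbb E[\hat\lambda\mid y_1]\le4\lambda+1/N.\tag{A.8}$$
Let $S=\sum_{j\ge2}\sigma(\hat s_j-\nu)$, which is independent of $y_1$.

If $\hat\nu\ge\nu$, then $\hat\lambda\le\hat\Lambda(\nu)$. If $\hat\nu<\nu$, then $N\hat U(\hat\nu)\ge S$. Moreover, $\hat\lambda>0$ forces some score to exceed $\hat\nu$, so $N\hat U(\hat\nu)\ge1/2$. In this second case, therefore, $N\hat U(\hat\nu)\ge(1+S)/3$. In both cases,
$$\hat\lambda\le\hat\Lambda(\nu)+\frac{3N\tau}{1+S}.$$
The first term has conditional mean at most $\lambda+1/N$. For the second, convexity gives $t^a\le1-(1-t)a$ for $t\in(0,1]$ and $a\in[0,1]$. Hence
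$$\mathbb E\frac1{1+S}=\int_0^1\mathbb Et^S\,dt\le\int_0^1\big(1-(1-t)U(\nu)\big)^{N-1}dt\le\frac1{NU(\nu)}.$$
Since $\tau/U(\nu)=\lambda$, (A.8) follows.

Take expectations in (A.7). Symmetry, conditional Jensen's inequality and (A.8) give
$$\mathbb E\sum_ip_iV_i-J(\hat\pi_{\sf BoU})\le2\,\mathsf{cov}(16\lambda+4/N)+\frac{88\,\delta(x)}\tau.\tag{A.9}$$

**Part 3: The sampled comparator.** Let $\gamma=\mathsf{cov}(1/N)$. We first show that $\mathbb E[N/2-W]_+\le2N\gamma$. This is immediate if $\gamma\ge1/4$. Otherwise, $\bar W=\sum_i\min\{w_i,N\}$ has mean at least $N(1-\gamma)\ge3N/4$. Its variance is at most $N\,\mathbb E[w\min\{w,N\}]=N^2\gamma$. The bound now follows from
$$[N/2-W]_+\le[\mathbb E\bar W-\bar W-N/4]_+\le(\mathbb E\bar W-\bar W)^2/N.$$

As $\mathbb EW=N$, we obtain $\mathbb E\max\{W,N/2\}\le N(1+2\gamma)$. Next,
$$\max\{W,N/2\}\le w_1+\max\{W-w_1,N/2\}.$$
The last maximum is independent of $y_1$ and has mean at most $N(1+2\gamma)$. Conditional Jensen's inequality gives
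$$\mathbb E\sum_ip_iV_i=N\,\mathbb E[p_1V_1]\ge\mathbb E_{\pi^*}\frac{V}{1+w/N+2\gamma}\ge J(\pi^*)-3\gamma.\tag{A.10}$$
The last step uses $1/(1+a+b)\ge1-\min\{1,a\}-b$ for $a,b\ge0$.

Finally, $\mathsf{cov}(16\lambda+4/N)\le16\,\mathsf{cov}(\lambda)+4\gamma$. Combining (A.9) and (A.10) proves (4). Lemma A.2 and averaging over prompts give the worst-case bound $96F(\tau^*)+33\varphi(1/N)+88F(\tau^*)$. ∎

### A.4 Proof of Proposition 4

**Part 1: A bound for each band.** Let $t\in(0,1/2)$, $\beta=\hat\pi(S_t)$ and $U_t=U(q(2t))$. Set
$$k=\big\lceil\max\{4\beta^2/t,\ 4tU_t/\delta,\ 1\}\big\rceil.$$
Split $S_t$ into $k$ sets of mass $m=t/k$, and choose one, $B$, with $\hat\pi(B)\le\beta/k$. The choice of $k$ ensures that $\beta/k\le\sqrt m/2$ and $4mU_t\le\delta$.

Apply Lemma A.4 with $p=\sqrt m$. The comparator has $\chi^2$ divergence at most $1$, so the worst-case regret is at least $\sqrt m/2$. Since $k$ is at most twice the maximum defining it,
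$$\text{worst-case regret of }\hat\pi\ \ge\ \frac16\min\Big\{\frac t\beta,\ \sqrt{\frac\delta{U_t}},\ \sqrt t\Big\},\tag{A.11}$$
where $t/0=\infty$.

**Part 2: Proof of (a).** Here $\varphi(\lambda)=\lambda$, so $\delta=(\lambda^*)^2U(\nu^*)$ and $\mathfrak M(\delta)\le94\lambda^*$. Take $t=c_1\lambda^*$.

By (A.6), for all sufficiently small $\delta$ we have $U_t\le C_0c_1^{\bar\kappa}U(\nu^*)$, with $C_0$ independent of $c_1$. Choose $c_1$ so small that $\sqrt{\delta/U_t}>564K\lambda^*$. For small $\delta$, also $\sqrt t>564K\lambda^*$.

If the worst-case regret is at most $94K\lambda^*$, then (A.11) forces $t/\beta\le564K\lambda^*$. Hence $\beta\ge c_1/(564K)$.

**Part 3: Proof of (b).** Let $t=\delta^{4/9}$. A rank-based rule has the same value of $\beta=\hat\pi(S_t)$ under every continuous score distribution.

Suppose $\beta\le\delta^{1/6}$, and use the exponential distribution with mean $2$. Then $U_t\asymp t$ by (A.6), and $\mathfrak M(\delta)\asymp\delta^{1/3}$. By (A.11), the worst-case regret is at least a constant times $\delta^{5/18}=\delta^{-1/18}\delta^{1/3}$.

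Suppose instead that $\beta>\delta^{1/6}$, and use the uniform distribution on $[0,\delta]$. Then $U(\nu^*)\ge\sigma(-1)>1/4$, so $\mathfrak M(\delta)\le188\sqrt\delta$. Set
$$\eta=\delta^{5/18},\qquad s^*=\hat s-\eta\mathbf 1_{S_t},\qquad u(a)=\operatorname{clip}\big((a+1)/2\big).$$
By Lemma A.1(3), the preference error is at most $2t\eta^2/16\le\delta$.

Let $\pi^*$ be $\mu$ conditioned on the complement of $S_t$. Its $\chi^2$ divergence is $t/(1-t)\le1$, and its mean true score is nonnegative. The mean true score of the rule is at most $\delta-\eta\beta$. Since $u$ has slope $1/2$ on the range of $s^*$, the regret is at least $(\delta^{4/9}-\delta)/2$. For small $\delta$, this is at least a constant times $\delta^{-1/18}\,\mathfrak M(\delta)$. ∎
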